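# Counting the Boxes in LP-Based Weighted Model Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

The LP-based method of Akshay et al. reduces weighted model integration to approximating the volume of a semi-algebraic set. It bisects boxes until Handelman certificates have settled all but an $\epsilon$-fraction of a bounding box. We ask how many boxes this takes. In dimension $n\ge2$, for polynomials whose degrees sum to at most $D$ and for $\epsilon\le1/3$, the worst-case answer under the best bisection rule is $\epsilon\,(D\sqrt n/\epsilon)^n$, up to a factor $C^n$ with $C$ absolute. The upper bound uses only certificates of the lowest possible degree and holds for all coefficients, singular instances included. The lower bound holds for every covering by axis-parallel boxes, even with an exact decision procedure. The choice of rule matters: for $D\ge n$ and $\epsilon\le1/100$, bisecting the longest side loses a factor $(\ln n)^{n/2}$ in the worst case, again up to $C^n$. The upper bounds follow from a dimension-free inequality for the Taylor expansion of a polynomial at a random point of the cube.

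## 1 Introduction

Weighted model integration (WMI) [Belle *et al.*, 2015] expresses probabilistic inference over continuous variables as the integral of a weight over the models of a formula. For semi-algebraic weights and domains, [Akshay *et al.*, 2025] compute this integral with a guaranteed error. They pass to the region under the graph of the weight, enclose it in a box, and bisect. On each box, linear programs (LPs) look for Handelman certificates of the signs of the defining polynomials. The process stops once the unsettled boxes have small total volume.

Their main theorem establishes termination and correctness, without a bound on the number of LPs. Such a bound cannot be read off the boundary of the region, because a low-degree certificate can fail on a box where the polynomial has no zero. This raises three questions. Does the cost grow as the instance approaches a singular one? Would stronger certificates, or an exact solver, reduce it? Does it matter which side of a box is bisected?

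**Our contributions.** Consider the volume problem in dimension $n\ge2$, with degrees summing to at most $D$ and error $\epsilon$ relative to the bounding box. Below, $c$ and $C$ denote positive absolute constants.

1. We give a bisection rule, the *arcsine rule*, under which lowest-degree certificates need at most $\epsilon(CD\sqrt n/\epsilon)^n$ boxes. No coefficient size, condition number or smoothness assumption enters (Theorem 1).
2. For $\epsilon\le1/3$, every method that classifies axis-parallel boxes as inside or outside needs $\epsilon(cD\sqrt n/\epsilon)^n$ boxes on some instance (Theorem 2). In the worst case, stronger tests can therefore improve only the constant $C$.
3. For $D\ge2$ and $\epsilon\le1/100$, longest-side bisection needs $\epsilon(cD\sqrt{n\ln\min(n,D)}/\epsilon)^n$ boxes on some instance, even with an exact solver. For $D\ge n$ this is tight up to the constant (Theorem 3).
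4. Our main tool bounds all Taylor coefficients of a degree-$d$ polynomial by its value, outside a small subset of the cube. The bound on the measure of this subset is linear in $d$ and independent of $n$ (Theorem 4).

**Related Works.** In one variable, failed sign tests are controlled by the subadditivity of Descartes' rule of signs; see [Eigenwillig *et al.*, 2006]. In several variables, the closest analyses concern the meshing of smooth hypersurfaces. [Burr *et al.*, 2020] show that a Taylor test succeeds on cubes whose side is smaller than the distance to the complex zero set by a factor $2^{O(n)}d$. Their worst-case counts depend on the bit size of the input. [Cucker *et al.*, 2022; Tonelli-Cueto and Tsigaridas, 2023] give bounds in terms of condition numbers and average them over random polynomials.

Coefficient-free bounds are known for neighbourhoods of real zero sets [Wongkew, 1993; Lotz, 2015; Basu and Lerario, 2023]. With an exact solver and fixed $n$ and $D$, they give $O(\epsilon^{1-n})$ boxes, so this exponent is not new. They do not account for failed certificates. The number of grid cells met by a hyperplane is studied in [Bárány and Frankl, 2023]. To our knowledge, the joint dependence on $n$, $D$ and $\epsilon$ has not been determined before, even for an exact solver.

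The proof of Theorem 4 borrows the rotation argument that [Kane, 2011a] used for Gaussian surface area. In Gaussian space, comparisons between a polynomial and its derivatives at a random point appear in [Kane, 2011b; Kelley and Meka, 2022], with polynomial losses in the degree. We move the rotation to the cube using Archimedes' theorem. To treat all orders at once, we use Kolmogorov's weak-type inequality and an inequality of Burbea and Helson.

There are also volume methods that do not classify boxes, such as semidefinite hierarchies [Henrion *et al.*, 2009; Korda and Henrion, 2018] and Picard–Fuchs equations [Lairez *et al.*, 2019]. The latter have a far better dependence on $\epsilon$ for a fixed set. Our lower bounds do not apply to these methods.

## 2 Preliminaries

**Instances.** Throughout, $n\ge2$, $K=[-1,1]^n$, and $\mu$ is the uniform probability measure on $K$. An *instance of degree at most $D$* is a set $S\subseteq K$ given by a Boolean combination of inequalities $p_j\ge0$ and $p_j>0$. Here $p_1,\dots,p_s$ are non-constant real polynomials with $\sum_j\deg p_j\le D$.

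**Boxes and Certificates.** A *box* is a product $H=\prod_i[a_i,b_i]\subseteq K$ with $a_i<b_i$. We write $c_i=(a_i+b_i)/2$ and $\ell_i=b_i-a_i$. The box is *decided for* a polynomial $p$ of degree $d$ if $p$ or $-p$ has a representation as in [Handelman, 1988] of degree $d$:
$$\lambda+\sum_{|\alpha|+|\beta|\le d}\lambda_{\alpha\beta}\prod_i(x_i-a_i)^{\alpha_i}(b_i-x_i)^{\beta_i},\qquad \lambda>0,\quad\lambda_{\alpha\beta}\ge0.$$
Checking this takes two LPs. A box is *decided* if it is decided for every $p_j$, and *undecided* otherwise.

**Example 1.** The polynomial $p=(x_1-x_2)^2+\eta$ with $\eta>0$ has no real zero. Still, every square $[a,a+h]^2$ with $h^2\ge2\eta$ is undecided for $p$. To see this, translate so that $a=0$ and consider the linear functional
$$1\mapsto1,\qquad x_i\mapsto h/2,\qquad x_i^2\mapsto0,\qquad x_1x_2\mapsto h^2/4.$$
It is non-negative on every product in a degree-2 certificate, and it sends $p$ to $\eta-h^2/2\le0$.

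**Tests.** A *test* labels each box Inside, Outside or Unknown. It is *sound* if the first two labels are correct up to null sets. It is *admissible* if it is sound and never labels a decided box Unknown. The procedure SubsetDecision of [Akshay *et al.*, 2025] is admissible when its certificate degree is at least the degree of each literal. An exact solver is also admissible.

**Domination.** Let $p_\alpha(x)=\partial^\alpha p(x)/\alpha!$. For $r\in\mathbb R^n_{\ge0}$, we say that $p$ is *dominated at* $(x,r)$ if
$$\sum_{\alpha\ne0}|p_\alpha(x)|\,r^\alpha<|p(x)|.$$

**Problem Statement.** The *cost* of a run is the number of boxes tested before the unsettled measure drops below $\epsilon$. We want the worst-case cost over instances of degree at most $D$.

## 3 Algorithm

**Algorithm Overview.** Algorithm 1 is the volume procedure of [Akshay *et al.*, 2025]. Their description leaves open which box is taken next and which side is bisected. We fix both through a size function $\omega$ on intervals, and let $\omega(H)$ be the largest size of a side of $H$.

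> **Algorithm 1.** Start with $M=0$ and the single pending box $K$. While the pending boxes have total measure at least $\epsilon$:
>
> 1. Remove a pending box $H$ with largest $\omega(H)$ and test it.
> 2. If the label is Inside, add $\mu(H)$ to $M$.
> 3. If the label is Unknown, bisect a side of size $\omega(H)$ at its midpoint and make both halves pending.
>
> Return $M$.

With a sound test, the output satisfies $M\le\mu(S)\le M+\epsilon$.

**Bisection Rules.** The *longest-side rule* uses the length $|I|$ as the size of an interval $I$. The *arcsine rule* uses
$$\omega(I)=\frac{|I|}{\sqrt{1-c^2}},\qquad c\text{ the midpoint of }I. \tag{1}$$
This is the midpoint approximation of $\int_I dx/\sqrt{1-x^2}$, so the rule refines more finely near the faces of $K$. Since $\omega(I)^2$ is rational for dyadic intervals, sizes can be compared exactly.

**Complexity.** Our main results are the following.

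**Theorem 1 (Upper bound).** *Let $0<\epsilon\le1$. With the arcsine rule and any admissible test, the cost on every instance of degree at most $D$ is at most $\epsilon\,(CD\sqrt n/\epsilon)^n$.*

**Theorem 2 (Lower bound).** *For every integer $D\ge1$ and $0<\epsilon\le1/3$, there is a polynomial $p$ of degree $D$ with the following property. Suppose a family of boxes covers measure at least $1-\epsilon$, and each member lies inside or outside $\{p\ge0\}$ up to a null set. Then the family has at least $\epsilon\,(D\sqrt n/(17\epsilon))^n$ members.*

**Theorem 3 (Longest-side rule).**

*(a) Let $0<\epsilon\le1$. With the longest-side rule and any admissible test, the cost on every instance of degree at most $D$ is at most $\epsilon\,(CD\sqrt{n\ln n}/\epsilon)^n$.*

*(b) For every integer $D\ge2$ and $0<\epsilon\le1/100$, there is an instance of degree at most $D$ on which longest-side bisection costs at least*
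$$\epsilon\,\Big(cD\sqrt{n\ln\min(n,D)}\,/\,\epsilon\Big)^n.$$
*This holds for every sound test and every order of processing the boxes.*

**Application to WMI.** Suppose a non-negative weight is integrated over a domain in $\mathbb R^{n-1}$. Assume that the region under its graph lies in a known box of volume $V$ and is described by $s$ polynomials whose degrees sum to at most $D$. After rescaling the box to $K$, Theorem 1 gives the integral to absolute error $\epsilon\le V$ with at most
$$2s\,(CD\sqrt n)^n\,(V/\epsilon)^{n-1}$$
LPs. This covers bounded rational and radical weights. The coefficients affect the count only through $V$.

## 4 Domination at a Random Point

**Theorem 4.** *Let $p\ne0$ be a real polynomial of degree at most $d$, where $d\ge1$, and let $\rho>0$. There is a set $E\subseteq K$, containing $\partial K$, with $\mu(E)\le336\,d\rho$, such that $p$ is dominated at $(x,r)$ whenever*
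$$x\in K\setminus E\qquad\text{and}\qquad\sum_i\frac{r_i^2}{1-x_i^2}\le\rho^2.$$

By rescaling, the theorem applies to any cube $Q$ with centre $o$ and half-side $R$. The condition becomes $\sum_i r_i^2/(R^2-(x_i-o_i)^2)\le\rho^2$, and $E$ has volume at most $336\,d\rho\operatorname{vol}(Q)$.

The proof has three steps. We first bound the Taylor coefficients of a trigonometric polynomial at a random angle. We then apply this along random ellipses in $K$. Finally, we recover the multivariate coefficients.

**Step 1. One Variable.** Let $f\ne0$ be a real trigonometric polynomial of degree at most $d$. Define $g_k(\tau)$ by
$$(1+u^2)^d f(\tau+2\arctan u)=\sum_{k=0}^{2d}g_k(\tau)u^k .$$

**Lemma 1.** *Let $\tau$ be uniform in $[0,2\pi)$ and $t>0$. With probability at least $1-12d/t$, we have $|g_k(\tau)|\le t^k|f(\tau)|$ for all $k$.*

*Proof.* Put $z=e^{\mathrm i\tau}$ and write $f(\tau)=z^{-d}\prod_{j=1}^{2d}(A_jz+B_j)$ with $(A_j,B_j)\ne(0,0)$. Since $e^{2\mathrm i\arctan u}=(1+\mathrm iu)/(1-\mathrm iu)$, away from the zeros of $f$ we have
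$$\sum_kg_k(\tau)u^k=f(\tau)\prod_{j=1}^{2d}(1+uw_j),\qquad w_j=\mathrm i\,\frac{A_jz-B_j}{A_jz+B_j}.$$

Let $\zeta_j=-A_j/B_j$ if $|A_j|\le|B_j|$, and $\zeta_j=-\overline{B_j}/\overline{A_j}$ otherwise. The function $\Phi_j(z)=(1+\zeta_jz)/(1-\zeta_jz)$ has positive real part in the open unit disc, and $\Phi_j(0)=1$. On the circle, $w_j$ equals $-\mathrm i\Phi_j$ or its conjugate. Hence $|w_j|=|\Phi_j|$ and $\operatorname{Re}w_j=\operatorname{Im}\Phi_j$. As $\sum_jw_j=g_1/f$ is real, it follows that $|\sum_jw_j|\le|\sum_j\Phi_j|$.

We recall Kolmogorov's argument. Let $\Phi$ be rational with positive real part in the disc and $\Phi(0)>0$. Then $2\Phi/(\Phi+t)$ is bounded and analytic there. Its real part $1+(|\Phi|^2-t^2)/|\Phi+t|^2$ is non-negative, and is at least 1 where $|\Phi|\ge t$. The mean value property gives $\Pr[|\Phi(e^{\mathrm i\tau})|\ge t]\le2\Phi(0)/t$.

Applying this to $\sum_j\Phi_j$ gives $\Pr[|\sum_jw_j|>t]\le4d/t$. Applying it to each $\Phi_j$ gives
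$$\Pr\Big[\sum_j|w_j|^2>t^2\Big]\le\sum_j\mathbb E\min\Big(1,\frac{|w_j|^2}{t^2}\Big)\le2d\int_0^1\frac{2\,dv}{t\sqrt v}=\frac{8d}t .$$
Outside these two events, $|\sum_jw_j^m|\le t^m$ for every $m\ge1$. The ratio $g_k/f$ is the elementary symmetric function $e_k(w)$. Newton's identities give $k|e_k|\le\sum_{m=1}^k|e_{k-m}|t^m$, so $|e_k|\le t^k$ by induction. ∎

**Step 2. Random Ellipses.** Take $n$ independent uniform points on the unit sphere in $\mathbb R^3$. Let $(x_i,y_i)$ be the first two coordinates of the $i$-th point. By Archimedes' theorem, $x$ has law $\mu$, and
$$y_i=\sigma_i\cos\phi_i,\qquad\sigma_i=\sqrt{1-x_i^2},$$
where $\phi$ is uniform in $[0,2\pi)^n$ and independent of $x$. Define $G_k$, and for $p(x)\neq0$ define $\Lambda$, by
$$(1+u^2)^d\,p\Big(\frac{(1-u^2)x+2uy}{1+u^2}\Big)=\sum_{k=0}^{2d}G_k(x,y)u^k,\qquad\Lambda(x,y)=\max_{k\ge1}\Big|\frac{G_k(x,y)}{p(x)}\Big|^{1/k}. \tag{2}$$

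For every $\tau$, the pair $(x_\tau,y_\tau)=(x\cos\tau+y\sin\tau,\,y\cos\tau-x\sin\tau)$ has the same law as $(x,y)$. The function $f(\tau)=p(x_\tau)$ is a trigonometric polynomial of degree at most $d$, almost surely non-zero, and its coefficients in Step 1 are $g_k(\tau)=G_k(x_\tau,y_\tau)$. Lemma 1 and Fubini's theorem give $\Pr[\Lambda>t]\le12d/t$.

Now average out $\phi$ by setting $\Gamma(x)=(\mathbb E_\phi\Lambda^{1/2})^2$. If $a=\mu\{\Gamma>t\}$, then
$$a\sqrt t\le\mathbb E\big[\Lambda^{1/2}\,\mathbf 1_{\Gamma>t}\big]\le\int_0^\infty\min\Big(a,\frac{12d}{v^2}\Big)dv=2\sqrt{12da}.$$
Therefore
$$\mu\{\Gamma>t\}\le48d/t. \tag{3}$$

**Step 3. Recovering the Coefficients.** For a polynomial $P=\sum_\alpha P_\alpha z^\alpha$ and $q>0$, put $\|P\|_q=(\mathbb E_\phi|P(e^{\mathrm i\phi_1},\dots,e^{\mathrm i\phi_n})|^q)^{1/q}$. We use the following inequality, which goes back to [Burbea, 1987; Helson, 2006]. For every integer $m\ge1$,
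$$\sum_\alpha\frac{|P_\alpha|^2}{N_m(\alpha)}\le\|P\|_{2/m}^2,\qquad N_m(\alpha)=\prod_i\binom{\alpha_i+m-1}{\alpha_i}. \tag{4}$$
It is stated in [Bondarenko *et al.*, 2018, Lemma 3] for Dirichlet polynomials, which is equivalent under the Bohr correspondence.

*Proof of Theorem 4.* Fix $x$ in the interior of $K$ with $p(x)\ne0$, and fix $1\le k\le d$. By Taylor's formula, the left side of the first identity in (2) equals
$$\sum_\alpha p_\alpha(x)\,(2u)^{|\alpha|}(y-ux)^\alpha(1+u^2)^{d-|\alpha|}.$$
So $G_k$ has degree at most $k$ in $y$, and its part of degree $k$ is $2^k\sum_{|\alpha|=k}p_\alpha(x)y^\alpha$. Let
$$P(z)=\sum_{|\alpha|=k}p_\alpha(x)\sigma^\alpha z^\alpha.$$

Substitute $y_i=\sigma_i\cos(\phi_i+\chi)$ with a common angle $\chi$. Then $e^{-\mathrm ik\chi}G_k$ is a polynomial in $e^{-\mathrm i\chi}$ with constant term $P(e^{\mathrm i\phi})$. By subharmonicity, $|P(e^{\mathrm i\phi})|^q$ is at most the average of $|G_k|^q$ over $\chi$, for every $q>0$. Take $q=1/(2k)$, use $|G_k|\le\Lambda^k|p(x)|$, and average over $\phi$. This gives
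$$\|P\|_{1/(2k)}\le\Gamma(x)^k\,|p(x)|.$$

Next take $m=4k$. For $|\alpha|=k$,
$$N_m(\alpha)\le\frac{m(m+1)\cdots(m+k-1)}{\alpha!}\le\binom{5k}{k}\frac{k!}{\alpha!}\le\Big(\frac72\Big)^{2k}\frac{k!}{\alpha!},$$
because $\binom{5k}k\le(5^5/4^4)^k$. Suppose $\sum_i(r_i/\sigma_i)^2\le\rho^2$. By Cauchy–Schwarz, (4) and the multinomial theorem,
$$\sum_{|\alpha|=k}|p_\alpha(x)|r^\alpha\le\|P\|_{1/(2k)}\Big(\sum_{|\alpha|=k}N_m(\alpha)(r/\sigma)^{2\alpha}\Big)^{1/2}\le\Big(\frac72\,\rho\,\Gamma(x)\Big)^k|p(x)|.$$
If $\Gamma(x)\le1/(7\rho)$, summing over $k=1,\dots,d$ gives domination. We take $E=\partial K\cup\{p=0\}\cup\{\Gamma>1/(7\rho)\}$, and (3) gives $\mu(E)\le336\,d\rho$. ∎

## 5 Analysis of the Arcsine Rule

We first turn domination into certificates. We then bound the measure of the undecided boxes, which tells us when the algorithm stops, and their number, which gives the cost. In this section $\omega$ is the size (1).

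**From Domination to Certificates.** On a box $H$, use the coordinates $t_i=2(x_i-c_i)/\ell_i\in[-1,1]$. For a power series $f$ in $t$, let $\|f\|_H$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Lemma 2.** *If $\|p-v\|_H<|v|$ for some real $v$, then $H$ is decided for $p$. In particular, this holds if $p$ is dominated at $(\xi,\ell)$ for some $\xi\in H$.*

*Proof.* We may assume $v>0$. Write $p-v=\sum_\alpha\gamma_\alpha t^\alpha$. Then
$$p=\Big(v-\sum_\alpha|\gamma_\alpha|\Big)+\sum_\alpha|\gamma_\alpha|\big(1+\operatorname{sgn}(\gamma_\alpha)t^\alpha\big).$$
By the standard identity $2(1\pm fg)=(1+f)(1\pm g)+(1-f)(1\mp g)$ and induction, $1\pm t^\alpha$ is a non-negative combination of products of $|\alpha|$ factors $1\pm t_i$. These factors are positive multiples of $x_i-a_i$ and $b_i-x_i$, which proves the first claim. For the second, take $v=p(\xi)$ and use $\|x_i-\xi_i\|_H\le\ell_i$ in Taylor's formula. ∎

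**Measure of the Undecided Boxes.**

**Lemma 3.** *The undecided boxes $H$ with $\omega(H)\le\theta$ all lie in one set of measure at most $480\,D\sqrt n\,\theta$.*

*Proof.* By a union bound, it suffices to treat one polynomial $p$ of degree $d$. We may assume $\sqrt n\,\theta\le1/480$. Let $\omega(H)\le\theta$ and $x\in H$. Since $1-c_i^2\le1-x_i^2+\ell_i$,
$$\ell_i^2\le\theta^2(1-x_i^2)+\theta^2\ell_i\le\theta^2(1-x_i^2)+\theta^4/2+\ell_i^2/2.$$
Thus $\ell_i^2\le2\theta^2(R^2-x_i^2)$, where $R^2=1+\theta^2/2$.

Apply Theorem 4 on $[-R,R]^n$ with $\rho=\sqrt{2n}\,\theta$. By Lemma 2, if $H$ is undecided for $p$, it lies in the exceptional set. The part of that set in $K$ has $\mu$-measure at most $336\sqrt2\,R^nd\sqrt n\,\theta$. Finally, $R^n\le e^{n\theta^2/4}\le1.001$. ∎

**Number of Undecided Boxes.** Let $I$ have midpoint $c$, and let $I'$ be a half of $I$ with midpoint $c'$. Since $1-x^2$ is concave and non-negative on $[-1,1]$, the ratio $(1-c'^2)/(1-c^2)$ lies in $[1/2,2]$. Hence
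$$\omega(I)/3\le\omega(I')\le\omega(I)/\sqrt2. \tag{5}$$

For $0<\theta\le2$, let $\mathcal I_\theta$ consist of the maximal dyadic subintervals of $[-1,1]$ of size at most $\theta$. By (5), they partition $[-1,1]$ and each has size at least $\theta/3$. A *$\theta$-cell* is a product of $n$ such intervals.

These cells have very different volumes, so Lemma 3 does not count the undecided ones efficiently. We use a change of variables that makes their sides comparable.

**Lemma 4.** *At most $800\,D\sqrt n\,\theta\,(48/\theta)^n$ of the $\theta$-cells are undecided.*

*Proof.* Again we treat one polynomial $p$ of degree $d$. The case $\theta=2$ is trivial. For $\theta<2$, each cell lies in one of the $2^n$ orthants. By reflection, it suffices to count the cells in $[0,1]^n$.

Put $V_i=\sqrt{1-x_i}$ and $q(v)=p(1-v_1^2,\dots,1-v_n^2)$. Then $q\ne0$, $\deg q\le2d$ and $p=q(V)$. The map $V$ sends a cell $H$ onto a product of intervals $J=\prod_iJ_i\subseteq[0,1]^n$, with
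$$|J_i|=\frac{\ell_i}{\sqrt{1-a_i}+\sqrt{1-b_i}}.$$
The denominator lies between $\sqrt{2(1-c_i)}$ and $2\sqrt{1-c_i}$, hence between $\sqrt{1-c_i^2}$ and $2\sqrt{1-c_i^2}$. So $\theta/6\le|J_i|\le\theta$.

On $H$ we have $V_i=\sqrt{1-c_i}\,\sqrt{1-\kappa_it_i}$ with $\kappa_i=\ell_i/(2(1-c_i))\le1$. This series has absolutely summable coefficients, and all its non-constant coefficients are negative. Evaluating at $t_i=1$ gives
$$\big\|V_i-\sqrt{1-c_i}\big\|_H=\sqrt{1-c_i}-\sqrt{1-b_i}\le\theta.$$
For any $v\in J$, it follows that $\|V_i-v_i\|_H\le2\theta$, and so
$$\|p-q(v)\|_H\le\sum_{\alpha\ne0}|q_\alpha(v)|(2\theta)^{|\alpha|}.$$
By Lemma 2, if $H$ is undecided for $p$, then there is no $v\in J$ for which $q$ is dominated at $(v,2\theta\mathbf 1)$.

Apply Theorem 4 to $q$ on $[-2,2]^n$ with $\rho=2\theta\sqrt{n/3}$, noting that $4-v_i^2\ge3$ on $[0,1]^n$. The images of the undecided cells lie in a set of volume at most $4^n\cdot800\,d\sqrt n\,\theta$. They have disjoint interiors, and each has volume at least $(\theta/6)^n$. Dividing and summing over the orthants gives the claim. ∎

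*Proof of Theorem 1.* Since the test is admissible, every bisected box is undecided. Put $\theta_*=\epsilon/(1500D\sqrt n)$.

Suppose all pending boxes have size at most $\theta_*$. By (5), each lies in an undecided parent of size at most $3\theta_*$. By Lemma 3, their total measure is then less than $\epsilon$, and the algorithm stops. Hence every tested box has size greater than $\theta_*$.

Let $\theta_j=2^{1-j/2}$ for $j\ge0$, and consider a bisected box $H$ with $\theta_{j+1}<\omega(H)\le\theta_j$. Let $H'$ be the first box of size at most $\theta_j$ on the path from $K$ to $H$. Every side bisected before reaching $H'$ had size greater than $\theta_j$. So $H'$ is a $\theta_j$-cell, and it is undecided.

From $H'$ up to and including the bisection of $H$, every bisected side has size in $(\theta_{j+1},\theta_j]$. By (5), its halves have size at most $\theta_{j+1}$, so no coordinate is used twice. Thus $H$ lies at depth at most $n-1$ below $H'$, and each $H'$ accounts for fewer than $2^n$ such boxes.

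By Lemma 4 and $n\ge2$, the number of bisections is at most
$$800\,D\sqrt n\;96^n\sum_{j:\,\theta_j>\theta_*}\theta_j^{1-n}\le2800\,D\sqrt n\,\theta_*\,(96/\theta_*)^n\le2\epsilon\,(96/\theta_*)^n.$$
The cost is at most one more than twice this number. The theorem follows, for example with $C=4\cdot10^5$. ∎

## 6 Lower Bounds and the Longest-Side Rule

**Arbitrary Boxes.** The hard instance is a union of parallel diagonal hyperplanes, which a box can approach only with a corner.

*Proof of Theorem 2.* Let $L(x)=\sum_ix_i$. Its variance is $n/3$, so $\mu\{|L|\le\sqrt n\}\ge2/3$. Put $N=\lfloor1/(3\epsilon)\rfloor\ge1/(6\epsilon)$, and divide $[-\sqrt n,\sqrt n]$ into $DN$ intervals of length
$$\eta=\frac{2\sqrt n}{DN}\le\frac{12\epsilon\sqrt n}{D}.$$
Let $t_1,\dots,t_D$ be the left endpoints of the $D$ intervals most likely to contain $L$. The slabs $\{t_j<L<t_j+\eta\}$ have total measure at least $2/(3N)\ge2\epsilon$. Take $p=\prod_j(L-t_j)$.

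Let $H$ belong to the family. Since $p$ changes sign at each $t_j$, no $t_j$ is interior to the interval $L(H)$. So $H$ meets at most one slab, and if it meets the $j$-th, then $\sum_ia_i\ge t_j$. The intersection therefore lies in the simplex
$$\Big\{x:\ x_i\ge a_i\text{ for all }i,\ \ \sum_i(x_i-a_i)\le\eta\Big\},$$
and its measure is at most
$$\frac{\eta^n}{2^nn!}\le\Big(\frac{e\eta}{2n}\Big)^n\le\Big(\frac{17\epsilon}{D\sqrt n}\Big)^n.$$
The family must cover measure at least $\epsilon$ within the slabs, which gives the bound. ∎

**Uniform Grids.** For $h\in\{2,1,\frac12,\dots\}$, let $\mathcal G_h$ be the partition of $K$ into cubes of side $h$.

**Lemma 5.** *The undecided cubes of $\mathcal G_h$ have total measure at most $Bh$, where $B=CD\sqrt{n\ln n}\ge1$.*

*Proof.* Fix one polynomial $p$ of degree $d$. By Lemma 2, it suffices to bound the measure of the set $Z$ of points $x\in K$ for which $p$ is not dominated at $(x,h\mathbf 1)$.

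Let $R^2=1+1/n$, so that $R^n\le2$, and let $W(x)=\sum_i1/(R^2-x_i^2)$. Under $\mu$, the summands are independent and lie in $[0,n]$. Each has mean
$$\frac1{2R}\ln\frac{R+1}{R-1}\le\frac12\ln(5n)\le2\ln n.$$
Using $e^v\le1+2v$ on $[0,1]$, we get $\mathbb E\,e^{W/n}\le n^4$. Hence $\mu\{W>7n\ln n\}\le n^{-3}$.

Partition $K$ into cubes $Q$ of side $1/(2n)$. On each of them, $W$ varies by a factor of at most 2. Call $Q$ *heavy* if $W>14n\ln n$ somewhere on $Q$. The heavy cubes have total measure at most $n^{-3}$.

Outside the heavy cubes, apply Theorem 4 on $[-R,R]^n$ with $\rho=h\sqrt{14n\ln n}$. This part of $Z$ has measure at most $672\,dh\sqrt{14n\ln n}$.

For a heavy cube $Q$, apply Theorem 4 on the concentric cube that is $R$ times as large. At points of $Q$, each denominator in the condition is at least $1/(16n^3)$, so $\rho=4n^2h$ suffices. Thus $\mu(Z\cap Q)\le2688\,dn^2h\,\mu(Q)$. The heavy cubes contribute at most $2688\,dh/n$ in total. ∎

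*Proof of Theorem 3(a).* Suppose the algorithm selects a box with longest side $h\le1$. Every pending box then lies in a cube of $\mathcal G_{2h}$ that was bisected, and hence is undecided. Lemma 5 gives $\epsilon\le2Bh$. So every tested box has longest side at least $\epsilon/(2B)$.

A bisected box with longest side $h$ lies at depth at most $n-1$ below an undecided cube of $\mathcal G_h$. There are at most $Bh(2/h)^n$ such cubes. Summing over dyadic $h$, the number of bisections is at most
$$2^n\sum_{h\ge\epsilon/(2B)}Bh\,(2/h)^n\le\epsilon\,(8B/\epsilon)^n.$$
The cost is at most one more than twice this number. ∎

**The Logarithm Is Necessary.** We replace each $x_i$ in $L$ by a Chebyshev polynomial of the second kind. In degree $m-1$, its total variation is at least of order $m\ln m$, while its $L^2$ norm is only of order $\sqrt{\ln m}$.

*Proof of Theorem 3(b).* If $n<400$, the logarithm is bounded and Theorem 2 suffices. Otherwise put
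$$m=\min\big(D,\lfloor\sqrt n/10\rfloor\big)\ge2,\qquad\lambda=\sum_{j=1}^m\frac1{2j-1}\ge1.$$
Since $\min(n,D)\le100(m+1)^2\le m^{10}$, we have $\lambda\ge\frac12\ln m\ge\frac1{20}\ln\min(n,D)$.

Put $A=\sqrt{n\lambda}\ge10m$ and $k=\lfloor D/m\rfloor\ge D/(2m)$. Choose a power of two $h$ with
$$5\epsilon\le hmkA/84<10\epsilon. \tag{6}$$
Then $h<84\epsilon/m^2<1/m^2$ and $h<1680\,\epsilon/(DA)$.

*One coordinate.* Let $U$ be the polynomial of degree $m-1$ with $U(\cos\phi)=\sin(m\phi)/\sin\phi$. On $[-1,1]$ we have $|U|\le m$, and so $|U'|\le m^3$ by Markov's derivative inequality. The identity $\sin^2(m\phi)/\sin\phi=\sum_{j=1}^m\sin((2j-1)\phi)$ gives $\mathbb E\,U^2=\lambda$ under the uniform law.

At the points $\xi_j=\cos\frac{(2j-1)\pi}{2m}$, for $j=1,\dots,m$, the signs of $U$ alternate and $|U(\xi_j)|\ge\frac{2m}{(2j-1)\pi}$. Moreover,
$$\xi_j-\xi_{j+1}=2\sin\frac{j\pi}m\,\sin\frac\pi{2m}\ge\frac4{m^2}.$$
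So each grid interval $I$ of length $h$ meets at most two of the intervals $[\xi_{j+1},\xi_j]$. Writing $|U(I)|$ for the length of the image of $I$, we obtain
$$2\sum_I|U(I)|\ge\sum_{j=1}^{m-1}|U(\xi_j)-U(\xi_{j+1})|\ge\frac{2m\lambda}\pi.$$
For a uniformly random grid interval, $|U(I)|$ therefore has mean $\nu\ge hm\lambda/7$. It is always at most $hm^3$.

*All coordinates.* Let $F(x)=\sum_i(U(x_i)-\mathbb EU)$. Draw $x$ from $\mu$, and let $H=\prod_iI_i$ be the cube of $\mathcal G_h$ containing it. The interval $F(H)$ has length $\sum_i|U(I_i)|$. This length has mean $n\nu$ and variance at most $n\nu hm^3$. By Chebyshev's inequality,
$$\Pr\big[|F(H)|<n\nu/2\big]\le\frac{28m^2}{n\lambda}\le0.28,\qquad\Pr\big[|F(x)|>2A\big]\le\frac14.$$

Put $\delta=nhm\lambda/14\le n\nu/2$ and $\Delta=6A/k$. By (6), $5\epsilon\le\delta/\Delta<10\epsilon$, and hence $\delta\le\min(A,\Delta)$. So for at least $2/5$ of the cubes $H$, the image $F(H)$ contains an interval of length $\delta$ lying in $[-3A,3A]$.

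Choose $\tau$ uniformly in $[0,1)$ and set $t_j=-3A+(j+\tau)\Delta$ for $0\le j<k$. Call a cube $H$ *crossed* if some $t_j$ is interior to $F(H)$. Each of the cubes above is crossed with probability at least $\delta/\Delta\ge5\epsilon$. We can therefore fix $\tau$ so that the crossed cubes have measure at least $2\epsilon$.

Let $p=\prod_j(F-t_j)$ and $S=\{p\ge0\}$. The degree of $p$ is $k(m-1)\le D$. On every crossed cube, $p$ takes each sign on a set of positive measure.

*Counting.* The sides of a box produced by longest-side bisection differ by a factor of at most 2. Such a box is therefore either a union of cubes of $\mathcal G_h$ or contained in one. A box labelled Inside or Outside cannot contain a crossed cube. If it overlaps one, its measure is thus at most $(h/2)^n$.

At termination, these boxes cover measure at least $\epsilon$ within the crossed cubes. The cost is therefore at least
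$$\epsilon\,(2/h)^n\ge\epsilon\,\Big(\frac{D\sqrt{n\lambda}}{840\,\epsilon}\Big)^n,$$
and the lower bound on $\lambda$ completes the proof. ∎

## Conclusion

For volume approximation by axis-parallel boxes, lowest-degree Handelman LPs with the arcsine rule attain the optimal worst-case number of boxes, up to a factor $C^n$ and uniformly in the coefficients. Longest-side bisection does not attain it as $n$ and $D$ both grow, even with an exact solver.

Our constants are large and we have run no experiments, so the separation between the two rules is asymptotic and we claim no speed-up in small dimension. One gap remains. For the longest-side rule with $D=n^{o(1)}$, the extra factor inside the $n$-th power lies between $\sqrt{\ln D}$ and $\sqrt{\ln n}$, and we have not determined it.

## References

[Akshay *et al.*, 2025] S. Akshay, S. Chakraborty, S. Farokhnia, A. Goharshady, H. J. Motwani, and Đ. Žikelić. LP-based weighted model integration over non-linear real arithmetic. In *IJCAI*, 2025.

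[Bárány and Frankl, 2023] I. Bárány and P. Frankl. Cells in the box and a hyperplane. *J. Eur. Math. Soc.*, 25:2863–2877, 2023.

[Basu and Lerario, 2023] S. Basu and A. Lerario. Hausdorff approximations and volume of tubes of singular algebraic sets. *Math. Ann.*, 2023. arXiv:2104.05053.

[Belle *et al.*, 2015] V. Belle, A. Passerini, and G. Van den Broeck. Probabilistic inference in hybrid domains by weighted model integration. In *IJCAI*, 2015.

[Bondarenko *et al.*, 2018] A. Bondarenko, O. F. Brevig, E. Saksman, K. Seip, and J. Zhao. Pseudomoments of the Riemann zeta function. *Bull. London Math. Soc.*, 2018. Numbering as in arXiv:1701.06842.

[Burbea, 1987] J. Burbea. Sharp inequalities for holomorphic functions. *Illinois J. Math.*, 31:248–264, 1987.

[Burr *et al.*, 2020] M. Burr, S. Gao, and E. Tsigaridas. The complexity of subdivision for diameter-distance tests. *J. Symbolic Comput.*, 2020. arXiv:1801.05864.

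[Cucker *et al.*, 2022] F. Cucker, A. A. Ergür, and J. Tonelli-Cueto. On the complexity of the Plantinga–Vegter algorithm. *Discrete Comput. Geom.*, 2022. arXiv:2004.06879.

[Eigenwillig *et al.*, 2006] A. Eigenwillig, V. Sharma, and C. K. Yap. Almost tight recursion tree bounds for the Descartes method. In *ISSAC*, 2006.

[Handelman, 1988] D. Handelman. Representing polynomials by positive linear functions on compact convex polyhedra. *Pacific J. Math.*, 132:35–62, 1988.

[Helson, 2006] H. Helson. Hankel forms and sums of random variables. *Studia Math.*, 176:85–92, 2006.

[Henrion *et al.*, 2009] D. Henrion, J. B. Lasserre, and C. Savorgnan. Approximate volume and integration for basic semialgebraic sets. *SIAM Review*, 51:722–743, 2009.

[Kane, 2011a] D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*, 2011. arXiv:0912.2709.

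[Kane, 2011b] D. M. Kane. A small PRG for polynomial threshold functions of Gaussians. In *FOCS*, 2011.

[Kelley and Meka, 2022] Z. Kelley and R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. In *CCC*, 2022.

[Korda and Henrion, 2018] M. Korda and D. Henrion. Convergence rates of moment-sum-of-squares hierarchies for volume approximation of semialgebraic sets. *Optim. Lett.*, 2018. arXiv:1612.04146.

[Lairez *et al.*, 2019] P. Lairez, M. Mezzarobba, and M. Safey El Din. Computing the volume of compact semi-algebraic sets. In *ISSAC*, 2019.

[Lotz, 2015] M. Lotz. On the volume of tubular neighborhoods of real algebraic varieties. *Proc. Amer. Math. Soc.*, 2015. arXiv:1210.3742.

[Tonelli-Cueto and Tsigaridas, 2023] J. Tonelli-Cueto and E. Tsigaridas. Condition numbers for the cube. I: Univariate polynomials and hypersurfaces. *J. Symbolic Comput.*, 2023. arXiv:2006.04423.

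[Wongkew, 1993] R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.*, 159:177–184, 1993.
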